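\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\I}{\mathbb{I}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CB}{\mathcal{CB}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\dd}{\,\mathrm{d}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Uniform Consistency of Empirical Checkerboard Estimators of
Conditional Distributions via the Probability Integral Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of a theorem of Sch\"arer and Trutschnig: if
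the copula of $(X,Y)$ has a continuous Markov kernel, then the empirical
checkerboard estimator of the conditional distribution function of $Y$ given
$X$ converges uniformly with probability one. Transforming each response by its
own conditional distribution function produces independent uniform random
variables. The estimator lies between two values of a weighted empirical
distribution function of these variables, which Hoeffding's inequality
controls. This one comparison replaces both the approximation theorem for
checkerboard copulas and the law of the iterated logarithm for empirical
copulas used in the original proof. It also covers the resolutions
$\lfloor n^s\rfloor$ for all $s\in(0,1)$, rather than $s\in(0,\frac12)$. The
corresponding theorem for Bernstein approximations follows by averaging.
\end{abstract}

{\small\noindent\textit{Keywords}: Conditional distribution, Copula,
Checkerboard approximation\\
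\textit{2020 MSC}: 62G05, 62G20, 62H05}

\section{Introduction}

Mean, quantile and expectile regression functions are all functionals of the
conditional distribution of a response $Y$ given a covariate $X$, so it is
useful to have one estimator for this distribution as a whole. Kernel and
nearest neighbour estimators are the classical choices. For their almost sure
behaviour see \citet{stute86}, \citet{haerdle88} and \citet{horvath88}.

For continuous $(X,Y)$, Sklar's theorem suggests another approach: estimate the
conditional distributions of the copula and insert the empirical marginals.
\citet{janssen16} did so with Bernstein polynomials, and \citet{kojadinovic23}
proved weak consistency for wider classes of smooth estimators of copula
derivatives. The checkerboard approximation $\CB_N(E_n)$ of the empirical
copula $E_n$ was shown by \citet{junker21} to be strongly consistent in an
integrated distance between conditional distribution functions. Under a
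Lipschitz condition, \citet{ansari26} recently obtained the rate $n^{-1/3}$ for
the expectation of that distance.

Our subject is the main result of \citet[Theorem~3.1]{schaerer26}. It says that
the checkerboard estimator with $N=\lfloor n^s\rfloor$, $0<s<\frac12$, is
strongly consistent \emph{uniformly on $\R^2$} whenever the copula $A$ of
$(X,Y)$ has a continuous Markov kernel. Their proof, the only one we know,
follows the scheme of \citet{junker21}. First, the kernel of $\CB_N(A)$ is
shown to converge uniformly to that of $A$, using an interpolation formula and
the mean value theorem. Second, the kernels of $\CB_N(E_n)$ and $\CB_N(A)$ are
shown to differ by at most $2N\|E_n-A\|_\infty$. Third, the probabilistic work
is supplied by the law of the iterated logarithm for empirical copulas
\citep{janssen12}, according to which
$\|E_n-A\|_\infty=O(\sqrt{\log\log n/n})$ almost surely. Finally the empirical
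marginals are inserted. The second and third steps are the source of the
restriction $s<\frac12$.

In this note we do without the first three steps: neither $\CB_N(A)$ nor any
convergence property of $E_n$ is used. We compare the estimator directly with a
sample from the uniform distribution on $[0,1]$. The error made by replacing
observations with ranks is then never multiplied by $N$, so it only has to tend
to zero, at no particular speed. The tools required are the probability
integral transform, Hoeffding's inequality, the Borel--Cantelli lemma and the
univariate Glivenko--Cantelli theorem. At no extra cost, the proof works
whenever $N\to\infty$ and $N\log n/n\to0$.

The ideas we use have a long history. The conditional probability integral
transform is due to \citet{rosenblatt52}. That responses sorted by their
covariates are conditionally independent was observed by
\citet{bhattacharya74}, and comparing the responses of neighbouring covariates
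with a uniform sample is familiar from nearest neighbour quantile estimation;
see \citet{bhattacharya90} and \citet{gardes20}. Our contribution is
Lemma~\ref{lem:sandwich}, which makes this comparison for the rank-based
checkerboard estimator.

Section~\ref{sec:notation} defines the estimators.
Section~\ref{sec:checkerboard} proves the checkerboard theorem, and
Section~\ref{sec:bernstein} deduces its Bernstein counterpart.

\section{Notation and Preliminaries}\label{sec:notation}

We mostly keep the notation of \citet{schaerer26}. Let $\I:=[0,1]$, let
$\lambda$ be Lebesgue measure, and let $\mu_C$ be the doubly stochastic measure
of a copula $C$. Distances in $\I^2$ refer to the maximum norm. For $N\in\N$ put
\[
 I_1^N:=\left[0,\tfrac1N\right],\qquad
 I_i^N:=\left(\tfrac{i-1}N,\tfrac iN\right]\quad(2\le i\le N),\qquad
 Q^N_{i,j}:=I_i^N\times I_j^N .
\]

Throughout, $(X_1,Y_1),(X_2,Y_2),\dots$ are independent copies of a pair
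$(X,Y)$ with continuous distribution function $H$, marginals $F,G$ and copula
$A$. We assume that $A$ has a \emph{continuous Markov kernel}, that is, a
regular conditional distribution $K_A$ of the second coordinate given the first
for which
\[
 \kappa(u,v):=K_A(u,[0,v])
\]
is continuous on $\I^2$. The function $\kappa$ is non-decreasing in $v$, and
its modulus of continuity
\[
 \omega(\delta):=\sup\{|\kappa(P)-\kappa(P')|:\ P,P'\in\I^2,\
 \|P-P'\|_\infty\le\delta\}
\]
tends to $0$ with $\delta$. The function to be estimated is
\begin{equation}\label{eq:KH}
 K_H(x,(-\infty,y]):=\kappa(F(x),G(y)).
\end{equation}
It is a conditional distribution function of $Y$ given $X=x$. Indeed, $F(X)$ is
uniform on $\I$ and $\ind{X\le x}=\ind{F(X)\le F(x)}$ almost surely, so
\[
 \E\big[\ind{X\le x}\,\kappa(F(X),G(y))\big]
 =\int_0^{F(x)}\kappa(u,G(y))\dd u=A(F(x),G(y))=H(x,y).
\]

Let $F_n,G_n$ be the empirical marginal distribution functions, and set
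\[
 \gamma_n:=\max\{\|F_n-F\|_\infty,\|G_n-G\|_\infty\}.
\]
We discard the null event on which ties occur. Write $(X_{(r)},Y_{[r]})$,
$1\le r\le n$, for the first $n$ observations arranged so that
$X_{(1)}<\dots<X_{(n)}$. The (bilinearly interpolated) \emph{empirical copula}
$E_n$ spreads mass $\frac1n$ uniformly over each of the squares
$S_1,\dots,S_n$, where $S_r$ is the square $Q^n_{r,k}$ whose upper right corner
is $(F_n(X_{(r)}),G_n(Y_{[r]}))$.

We use the inequality of \citet[Theorem~2]{hoeffding63} in the following form.
If $\xi_1,\dots,\xi_n$ are independent with values in $\I$, and
$w_1,\dots,w_n\ge0$ are constants with sum $1$, then for every $\varepsilon>0$
\begin{equation}\label{eq:hoeffding}
 \PP\Big(\Big|\sum_{r=1}^n w_r(\xi_r-\E\xi_r)\Big|\ge\varepsilon\Big)
 \le2\exp\Big(-\frac{2\varepsilon^2}{\sum_r w_r^2}\Big)
 \le2\exp\Big(-\frac{2\varepsilon^2}{\max_r w_r}\Big).
\end{equation}

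\subsection{Checkerboard Approximations}

The \emph{checkerboard approximation} $\CB_N(C)$ of a copula $C$ spreads the
mass $\mu_C(Q^N_{i,j})$ uniformly over $Q^N_{i,j}$; see \citet{li98}. As in
\citet{schaerer26}, its kernel is the version obtained by integrating this
piecewise constant density. Thus, for $u\in I^N_i$, the probability measure
$K_{\CB_N(C)}(u,\cdot)$ spreads the mass $N\mu_C(Q^N_{i,j})$ uniformly over
$I^N_j$, for $1\le j\le N$. In particular, if $(u,v)\in Q^N_{i,j}$, then
\begin{align}
 K_{\CB_N(C)}(u,[0,v])&\le N\mu_C\big(I_i^N\times[0,\tfrac jN]\big),
 \label{eq:below}\\
 1-K_{\CB_N(C)}(u,[0,v])&\le N\mu_C\big(I_i^N\times[\tfrac{j-1}N,1]\big).
 \label{eq:above}
\end{align}

\subsection{Bernstein Approximations}

With $p_{N,i}(u):=\binom Ni u^i(1-u)^{N-i}$, the \emph{Bernstein approximation}
of $C$ is
\[
 \B_N(C)(u,v):=\sum_{i,j=0}^N C\big(\tfrac iN,\tfrac jN\big)\,
 p_{N,i}(u)\,p_{N,j}(v).
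\]
Its continuous kernel is the derivative in $u$, namely
\begin{equation}\label{eq:bernstein}
 K_{\B_N(C)}(u,[0,v])=\sum_{i=1}^N\sum_{j=0}^N
 N\mu_C\big(I_i^N\times[0,\tfrac jN]\big)\,p_{N-1,i-1}(u)\,p_{N,j}(v).
\end{equation}

\section{Uniform Convergence of the Empirical Checkerboard
Estimator}\label{sec:checkerboard}

The goal of this section is the following theorem. The case
$N(n)=\lfloor n^s\rfloor$ with $0<s<\frac12$ is Theorem~3.1 of
\citet{schaerer26}.

\begin{theorem}\label{thm:checkerboard}
Let $H$ be continuous and let its copula have a continuous Markov kernel. If
the positive integers $N=N(n)$ satisfy $N\to\infty$ and $N\log n/n\to0$, then
with probability one
\begin{equation}\label{eq:main}
 \sup_{(x,y)\in\R^2}\big|K_{\CB_N(E_n)}(F_n(x),[0,G_n(y)])
 -K_H(x,(-\infty,y])\big|\longrightarrow0 .
\end{equation}
In particular, this holds for $N(n)=\lfloor n^s\rfloor$ with any $s\in(0,1)$.
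\end{theorem}

For given $n$, transform the sorted observations into
\[
 Z_r:=\kappa\big(F(X_{(r)}),G(Y_{[r]})\big)
     =K_H\big(X_{(r)},(-\infty,Y_{[r]}]\big),\qquad 1\le r\le n.
\]
The share of the square $S_r$ in the $\mu_{E_n}$-mass of the strip
$I_i^N\times\I$ is
\[
 w_{i,r}:=N\mu_{E_n}\big(S_r\cap(I_i^N\times\I)\big)
 =N\lambda(I_r^n\cap I_i^N).
\]
These weights are not random, and they satisfy $\sum_r w_{i,r}=1$ and
$0\le w_{i,r}\le N/n$. Define
\[
 L_i(t):=\sum_{r=1}^n w_{i,r}\ind{Z_r\le t}\quad(t\in\R),\qquad
 D_n:=\max_{1\le i\le N}\,\sup_{t\in\I}|L_i(t)-t| .
\]
We show that $D_n$ is small, and then that it controls the estimation error.

\begin{lemma}\label{lem:uniform}
If $N\le n$ for all large $n$, then with probability one
$D_n\le\sqrt{2N\log n/n}+1/n$ for all large $n$.
\end{lemma}

\begin{proof}
Condition on $X_1,\dots,X_n$. This fixes the sorting, so the $Y_{[r]}$ are
independent with distributions $K_H(X_{(r)},\cdot)$, whose distribution
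functions are continuous by eq.~\eqref{eq:KH}. By the probability integral
transform, $Z_1,\dots,Z_n$ are independent and uniform on $\I$, conditionally
and hence unconditionally. With $\varepsilon_n:=\sqrt{2N\log n/n}$,
ineq.~\eqref{eq:hoeffding} therefore gives
\[
 \PP\Big(\big|L_i(\tfrac kn)-\tfrac kn\big|\ge\varepsilon_n
 \text{ for some }1\le i\le N,\ 0\le k\le n\Big)\le 2N(n+1)\,n^{-4}.
\]
The bound is summable, so by the Borel--Cantelli lemma almost surely only
finitely many of these events occur. Since $L_i$ is non-decreasing, passing
from the points $\frac kn$ to all $t\in\I$ adds at most $\frac1n$ to the
deviation.
\end{proof}

The second lemma is deterministic.

\begin{lemma}\label{lem:sandwich}
Put $\eta_n:=\omega\big(\gamma_n+\frac1n+\frac1N\big)$. For all $(u,v)\in\I^2$,
\[
 \big|K_{\CB_N(E_n)}(u,[0,v])-\kappa(u,v)\big|\le\eta_n+D_n .
\]
\end{lemma}

\begin{proof}
Let $(u,v)\in Q^N_{i,j}$ and $z:=\kappa(u,v)$. Suppose that $S_r$ meets the
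rectangle $I_i^N\times[0,\frac jN]$ at a point $(a,b)$. The point
$(F(X_{(r)}),G(Y_{[r]}))$ is within $\gamma_n$ of the upper right corner of
$S_r$, that corner is within $\frac1n$ of $(a,b)$, and $(a,b)$ is within
$\frac1N$ of $(u,\min\{b,v\})$. Hence
\[
 Z_r\le\kappa(u,\min\{b,v\})+\eta_n\le z+\eta_n .
\]
So only squares with $Z_r\le z+\eta_n$ contribute to the right-hand side of
ineq.~\eqref{eq:below} for $C=E_n$, and each contributes at most $w_{i,r}$.
In the same way, with $\max\{b,v\}$ in place of $\min\{b,v\}$, only squares
with $Z_r\ge z-\eta_n$ contribute to the right-hand side of
ineq.~\eqref{eq:above}. Writing $L_i(t-)$ for the left limit, we obtain
\[
 L_i\big((z-\eta_n)-\big)\le K_{\CB_N(E_n)}(u,[0,v])\le L_i(z+\eta_n).
\]
The claim follows, because $L_i(t)\le t+D_n$ for all $t\ge0$ and
$L_i(t-)\ge t-D_n$ for all $t\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:checkerboard}]
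Apply Lemma~\ref{lem:sandwich} at $(u,v)=(F_n(x),G_n(y))$. This point is within
$\gamma_n$ of $(F(x),G(y))$, so the supremum in \eqref{eq:main} is at most
$2\eta_n+D_n$. Almost surely, $\eta_n\to0$ by the Glivenko--Cantelli theorem
and $D_n\to0$ by Lemma~\ref{lem:uniform}.
\end{proof}

\begin{remark}
The bound $2\eta_n+D_n$ also yields a rate. The estimate in the proof of
Lemma~\ref{lem:uniform} applies, with $N=1$, to the uniform samples
$(F(X_r))_{r\le n}$ and $(G(Y_r))_{r\le n}$, and shows that
$\gamma_n=O(\sqrt{\log n/n})$ almost surely. If $\kappa$ is Lipschitz
continuous, the supremum in \eqref{eq:main} is therefore almost surely
\[
 O\Big(\frac1N+\sqrt{\frac{N\log n}{n}}\Big).
\]
For $N=\lfloor(n/\log n)^{1/3}\rfloor$ this is $O((\log n/n)^{1/3})$.
\end{remark}

We end the section by checking that the exponent $s=1$ cannot be included.

\begin{example}
Take $N=n$. Then each measure $K_{\CB_n(E_n)}(u,\cdot)$ is uniform on a single
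interval $I_j^n$. As $G_n(y)$ is a multiple of $\frac1n$, the estimator takes
only the values $0$ and $1$. The continuous distribution function
$y\mapsto K_H(x,(-\infty,y])$ takes the value $\frac12$, so the supremum in
\eqref{eq:main} is at least $\frac12$ for every $n$.
\end{example}

\section{Uniform Convergence of the Empirical Bernstein
Estimator}\label{sec:bernstein}

A Bernstein kernel is an average of values of the checkerboard kernel, so no
further analysis of the sample is needed. We only use the Chebyshev argument
from Bernstein's proof of the Weierstrass theorem. For the view of empirical
Bernstein copulas as binomial averages, see \citet{segers17}.

\begin{lemma}\label{lem:bernstein}
For $N\ge2$ and all $(u,v)\in\I^2$,
\[
 \big|K_{\B_N(E_n)}(u,[0,v])-\kappa(u,v)\big|
 \le\eta_n+D_n+\omega(N^{-1/3})+N^{-1/3}.
\]
\end{lemma}

\begin{proof}
Keep the sample fixed, and let $\xi,\zeta$ be independent with
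$(N-1)\xi\sim\operatorname{Bin}(N-1,u)$ and
$N\zeta\sim\operatorname{Bin}(N,v)$. Since $\frac{i-1}{N-1}\in I_i^N$, we have
\[
 N\mu_{E_n}\big(I_i^N\times[0,\tfrac jN]\big)
 =K_{\CB_N(E_n)}\big(\tfrac{i-1}{N-1},[0,\tfrac jN]\big).
\]
Thus eq.~\eqref{eq:bernstein} reads
$K_{\B_N(E_n)}(u,[0,v])=\E\,K_{\CB_N(E_n)}(\xi,[0,\zeta])$. By
Lemma~\ref{lem:sandwich}, this is within $\eta_n+D_n$ of
$\E\,\kappa(\xi,\zeta)$. The variables $\xi,\zeta$ have means $u,v$ and
variances at most $\frac1{2N}$. By Chebyshev's inequality, the distance from
$(\xi,\zeta)$ to $(u,v)$ exceeds $N^{-1/3}$ with probability at most
$N^{-1/3}$. As $0\le\kappa\le1$, it follows that
$|\E\,\kappa(\xi,\zeta)-\kappa(u,v)|\le\omega(N^{-1/3})+N^{-1/3}$.
\end{proof}

This gives Theorem~4.3 of \citet{schaerer26}, again for the larger range
of~$N$.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thm:checkerboard}, with probability one
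\[
 \sup_{(x,y)\in\R^2}\big|K_{\B_N(E_n)}(F_n(x),[0,G_n(y)])
 -K_H(x,(-\infty,y])\big|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bernstein} at $(u,v)=(F_n(x),G_n(y))$, the supremum is at
most $2\eta_n+D_n+\omega(N^{-1/3})+N^{-1/3}$ once $N\ge2$. Each term tends to
$0$ almost surely.
\end{proof}

\end{document}
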